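# Dictionaries for which the biconvex ℓ₂–ℓ₀ reformulation is exact

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₀ pseudo-norm of a vector is the smallest ℓ₁ norm of a subgradient of the ℓ₁ norm at that vector. This identity underlies the algorithms CoBic and PeBic for single-molecule localization microscopy. It can be written down for any dictionary of unit atoms, and we ask when it is true. For dictionaries that are real-analytic sets, including all finite and all algebraic ones, we prove that it holds if and only if every vector has a singular value decomposition into atoms. For these dictionaries it suffices to test the identity on sums of two atoms. Analyticity cannot be dropped. For every dictionary with such a decomposition, the biconvex penalty (without a positivity constraint) is exact above the same threshold as in the pixel basis. Finally, we determine the finite dictionaries for which the constrained reformulation is correct at every sparsity level. They are orthonormal bases, except that one plane may be redundant.

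## 1. Introduction

Single-molecule localization microscopy recovers a few point sources from a blurred and noisy image. On a fine grid, this is a least-squares problem with an ℓ₀ term. Bechensteen, Blanc-Féraud and Aubert [1] treat it through the identity

$$\|x\|_0=\min\{\|u\|_1:\ \|u\|_\infty\le 1,\ \langle u,x\rangle=\|x\|_1\},\tag{1}$$

taken from Yuan and Ghanem [2]; see also [3]. Penalizing the equality constraint gives a biconvex cost function. Its global minimizers solve the original problem once the penalty parameter exceeds an explicit threshold.

Many signals are sparse in something other than the pixel basis: a redundant frame, overlapping groups of pixels, a continuum of shifted point spread functions, or rank-one matrices. Each such dictionary has its own ℓ₀, ℓ₁ and ℓ∞. Formula (1) therefore makes sense word for word, and the cost function remains biconvex. However, the right-hand side of (1) is then a quantity from convex geometry, with no evident reason to be an integer.

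In this article, we ask for which dictionaries the construction is still exact.

## 2. Direct and inverse problem

### 2.1. The signal model

Let $V$ be a finite-dimensional Euclidean space with norm $\|\cdot\|$. A *dictionary* is a compact set $\mathcal D=-\mathcal D$ of unit vectors that spans $V$. Its elements are the *atoms*.

Let $\|x\|_0$ be the least number of atoms of which $x$ is a linear combination. Following [4], put

$$\|x\|_1=\min\Big\{\sum_i|t_i|:\ x=\sum_i t_ia_i,\ a_i\in\mathcal D\Big\},\qquad \|u\|_\infty=\max_{a\in\mathcal D}\langle u,a\rangle .$$

These two norms are dual to each other, so $\|u\|^2\le\|u\|_1\|u\|_\infty$. We observe $d=Ax+\eta$, where $A$ is a linear map from $V$ to a Euclidean space and $\eta$ is noise.

### 2.2. Formulation of the inverse problem

Given an integer $k\ge0$ or a real number $\lambda>0$, the *constrained* and *penalized* problems minimize, respectively,

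$$J(x)=\tfrac12\|Ax-d\|^2+\iota_{\|x\|_0\le k},\qquad J(x)=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0 .\tag{2}$$

We omit the constraint $x\ge0$ of [1], which has no canonical meaning for a general dictionary.

### 2.3. State-of-the-art of exact reformulations

**Equilibrium constraints.** Reformulations of this type are known for the ℓ₀ norm [2,3]. Liu, Bi and Pan [5] give a unified treatment, with exact penalties, of sparsity, sparsity over disjoint groups, and matrix rank. These are sufficiency results for particular models. We know of no converse.

**Penalty thresholds.** In the pixel basis, eliminating $u$ from the constrained cost gives the trimmed lasso. Its local minimizers are $k$-sparse above an explicit threshold [6,7].

**Generalized singular values.** Derksen defined singular value decompositions of tensors through 2-orthogonal families [8], and we use his definition. In [9] he studies the trade-off between a norm and its dual, and characterizes the vectors that have a more general "slope decomposition". The same trade-off is the starting point of our Lemma 4.

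**Contribution:** Section 3 defines the reformulation and describes the results. The main one is a converse: for an analytic dictionary, the validity of (1) on sums of two atoms forces a singular value decomposition of every vector. No symmetry group or algebra structure is assumed. Section 4 adapts the algorithm of [1], and Section 5 gives examples. The theorems are stated and proved in Section 7.

**Notations:**

- $\iota$ equals $0$ when the condition in its subscript holds, and $+\infty$ otherwise.
- $\|A\|$ is the spectral norm.
- A *nearest atom* of $x$ is an atom $a$ with $\langle x,a\rangle=\|x\|_\infty$. This is the same as a Euclidean nearest point of $\mathcal D$.
- For $\|u\|_\infty\le1$, put $Z(u)=\{a\in\mathcal D:\langle u,a\rangle=1\}$. Then $\langle u,x\rangle=\|x\|_1$ if and only if $x$ is a nonnegative combination of atoms of $Z(u)$.
- A compact set is *analytic* if, near each of its points, it is the zero set of a real-analytic function. It may be singular or disconnected.

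## 3. Exact reformulation

Denote the right-hand side of (1) by

$$\nu(x)=\min\{\|u\|_1:\ \|u\|_\infty\le1,\ \langle u,x\rangle=\|x\|_1\}.$$

The cost function of [1] becomes

$$G_\rho(x,u)=\tfrac12\|Ax-d\|^2+I(u)+\rho\big(\|x\|_1-\langle x,u\rangle\big).\tag{3}$$

Here $I(u)=\iota_{\|u\|_\infty\le1}+\iota_{\|u\|_1\le k}$ in the constrained form, and $I(u)=\iota_{\|u\|_\infty\le1}+\lambda\|u\|_1$ in the penalized form.

Atoms $a_1,\dots,a_j$ are **2-orthogonal** if

$$\sum_i|\langle a_i,c\rangle|\le1\qquad\text{for every }c\in\mathcal D .$$

Equivalently, $\|\sum_i\pm a_i\|_\infty\le1$ for all choices of signs. Taking $c=a_i$ shows that such a family is orthonormal.

A **singular value decomposition** (SVD) of $x$ is an expression $x=\sum_{i\le j}\sigma_ia_i$ over a 2-orthogonal family, with $\sigma_1\ge\dots\ge\sigma_j>0$. The empty sum is allowed. We say that $\mathcal D$ *has an SVD* if every vector of $V$ has one.

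We show that $\nu=\|\cdot\|_0$ whenever $\mathcal D$ has an SVD, and that the converse holds for analytic dictionaries (Theorem 1). When $\mathcal D$ has an SVD, the function (3) is exact for $\rho>\|A\|\|d\|$ (Theorem 2).

The constrained reformulation asks for less. It only needs $\nu(x)\le k$ to be equivalent to $\|x\|_0\le k$ for integers $k$. Theorem 3 describes the finite dictionaries with this property.

We will use one elementary bound. If $a,b\in Z(u)$ for some $u$, then $\|a+b\|_1=2$. Every $v$ admissible in the definition of $\nu(a+b)$ then satisfies $\|v\|_1\ge\|v\|^2\ge4/\|a+b\|^2$. Hence

$$\nu(a+b)\ge\frac{2}{1+\langle a,b\rangle}.\tag{4}$$

## 4. A minimization algorithm

Suppose that $\mathcal D$ is analytic and satisfies (1). By Lemma 6 and Theorem 1, Matching Pursuit [10] computes an SVD of any $z$ in exactly $\|z\|_0$ steps, however ties are broken.

> **Algorithm 1: Decomposition**
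>
> **Input:** $z_1=z$, $i=1$.
>
> **While** $z_i\neq0$: choose a nearest atom $a_i$ of $z_i$, set $\sigma_i=\|z_i\|_\infty$ and $z_{i+1}=z_i-\sigma_ia_i$, and increase $i$.
>
> **Output:** the pairs $(\sigma_i,a_i)$.

The alternating scheme of [1] uses the proximal maps of $\|\cdot\|_1$ and of $I$. By Lemma 1, orthogonal projection onto the span of the $a_i$ increases neither $\|\cdot\|_1$ nor $\|\cdot\|_\infty$. On that span, these are the usual norms of the coefficients. Both proximal points of $z$ therefore lie in the span.

The minimization with respect to $x$ thus uses soft thresholding of $(\sigma_i)$. The minimization with respect to $u$ applies the knapsack step or the clipped thresholding of [1] to $(\sigma_i)$. The only new operation is the search for a nearest atom.

## 5. Examples

### 5.1. Analytic dictionaries

The unit rank-one matrices have an SVD. So do the primitive idempotents of a Euclidean Jordan algebra with the trace inner product, together with their negatives. Indeed, for a Jordan frame $(a_i)$ and a primitive idempotent $c$, the numbers $\langle a_i,c\rangle$ are nonnegative and sum to $1$.

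Redundancy by subspaces, on the other hand, is never allowed.

**Corollary 1.** *Let $\mathcal D$ be the union of the unit spheres of nonzero subspaces $E_1,\dots,E_m$ spanning $V$, none contained in another. Then (1) holds for all $x$ if and only if the $E_i$ are mutually orthogonal. In particular, a finite dictionary satisfies (1) only if it consists of an orthonormal basis and its negative.*

*Proof.* Orthogonal subspaces clearly give an SVD. Conversely, assume (1). The set $\mathcal D$ is algebraic, so Lemma 5 applies.

Let $a\in E_1$ be a unit vector lying in no other $E_l$. It is the nearest atom of $a+w$ for all small $w\perp E_1$. Hence $E_1^\perp\subset N_a$, in the notation of Lemma 5. That lemma gives $\|a+w\|_\infty\le1$ for every unit $w\perp E_1$. By density, this holds for every unit $a\in E_1$.

Write an atom as $c_1+c_2$ with $c_1\in E_1$ and $c_2\perp E_1$. If both parts were nonzero, we would get $\|c_1\|+\|c_2\|\le1$, contradicting $\|c_1\|^2+\|c_2\|^2=1$. So each $E_l$ lies in $E_1\cup E_1^\perp$, and $E_l\perp E_1$ for $l\ne1$. The same argument applies to every $E_i$. □

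### 5.2. Point spread functions

Let $\dim V\ge2$ and $\mathcal D=\mathcal D_+\cup(-\mathcal D_+)$, where $\mathcal D_+$ is compact and any two of its atoms have positive inner product. Normalized Gaussian spots are an example.

The unit sphere is connected, so some unit vector has both a nearest atom $g\in\mathcal D_+$ and a nearest atom $-g'\in-\mathcal D_+$. By (4), $\nu(g-g')>2$. For this signed dictionary, even the constrained reformulation with $k=2$ is incorrect.

### 5.3. Exact dictionaries without an SVD

**Proposition 1.** *Let $\dim V\ge2$ and let $C\subset V$ be a self-dual closed convex cone, for instance the nonnegative orthant. The unit vectors of $C\cup(-C)$ form a dictionary that satisfies (1) and has no SVD.*

*Proof.* Multiples of atoms satisfy (1). By Moreau's decomposition, any other vector is $x=\alpha a-\beta b$, with $\alpha,\beta>0$ and orthogonal unit vectors $a,b\in C$. Such vectors exist, because $C$ and $-C$ are disjoint on the connected unit sphere.

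For a unit $c\in C$, both $\langle a,c\rangle$ and $\langle b,c\rangle$ lie in $[0,1]$. Hence $u=a-b$ has $\|u\|_\infty\le1$, and $a,-b\in Z(u)$. This gives $\nu(x)\le2$. Any admissible $v$ has $\langle v,a\rangle=\langle v,-b\rangle=1$, so $\|v\|_1\ge\|v\|^2\ge2$. Thus $\nu(x)=2=\|x\|_0$.

Finally, no two atoms are 2-orthogonal. After changing signs they would be orthogonal vectors $a,b\in C$, and the atom $(a+b)/\sqrt2$ would violate the definition. So $x$ has no SVD. □

## 6. Conclusion

Among analytic dictionaries, the identity behind CoBic and PeBic characterizes those with a singular value decomposition. On these dictionaries, the threshold and the proximal steps of [1] carry over. The constrained reformulation tolerates slightly more, since rounding $\nu$ up to an integer can absorb the error caused by one redundant plane.

Two cases are not settled here. Proposition 1 shows that the answer changes for semialgebraic dictionaries, and we do not characterize the exact ones in that generality. We also treat the constrained converse only for finite dictionaries.

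## 7. Mathematical justification

**Theorem 1 (Characterization).** *For a dictionary $\mathcal D$, consider the following statements.*

- *(a) $\mathcal D$ has an SVD.*
- *(b) $\nu(x)=\|x\|_0$ for every $x\in V$.*
- *(c) In the penalized form, $\inf G_\rho=\inf J$ for all $A$, $d$, $\lambda>0$ and $\rho>\|A\|\|d\|$.*
- *(d) $\nu(a+b)=\|a+b\|_0$ for all atoms $a,b$.*

*Then (a) implies (b) and (c), and each of these implies (d). If $\mathcal D$ is analytic, all four statements are equivalent.*

**Theorem 2 (Exact penalty).** *Suppose that $\mathcal D$ has an SVD and that $\rho>\|A\|\|d\|$. In both the constrained and the penalized form:*

1. *Every local minimizer $(x,u)$ of $G_\rho$ satisfies $\langle x,u\rangle=\|x\|_1$ and $G_\rho(x,u)=J(x)$.*
2. *We have $\inf G_\rho=\inf J$. A vector $x$ minimizes $J$ if and only if $(x,u)$ minimizes $G_\rho$ for some $u$.*

**Theorem 3 (Constrained form).** *Let $\mathcal D$ be finite. The sets $\{\nu\le k\}$ and $\{\|\cdot\|_0\le k\}$ coincide for every integer $k\ge0$ if and only if one of the following holds.*

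1. *$\mathcal D$ consists of an orthonormal basis and its negative.*
2. *There is a plane $\Pi$ such that the atoms outside $\Pi$ form an orthonormal basis of $\Pi^\perp$ and its negative, and consecutive atoms in $\Pi$ make angles of at most $90^\circ$.*

We use two published results.

**Fact A** (Borel–Haefliger [11], Sullivan [12]). *Let $X\subset V$ be a nonempty compact analytic set of dimension $m$. Then $H_m(X;\mathbb Z_2)\ne0$, so $X$ is not contractible unless it is a point. For every $a\in X$, the Euler characteristic of $(X,X\setminus\{a\})$ is odd, so $H_*(X,X\setminus\{a\};\mathbb Z_2)\neq0$.*

**Fact B** (Federer [13, Theorem 4.8(6),(12)]). *Let $X\subset V$ be closed, $a\in X$ and $w\in V$.*

1. *Let $\tau$ be the supremum of the $t$ for which $a$ is the unique nearest point of $X$ to $a+tw$. If $0<\tau<\infty$, then $a+\tau w$ is a limit of points having at least two nearest points in $X$.*
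2. *Suppose that all points near $a$ have a unique nearest point in $X$, and that $\langle w,c-a\rangle\le o(\|c-a\|)$ as $c\to a$ in $X$. Then $a$ is the unique nearest point to $a+\varepsilon w$ for some $\varepsilon>0$.*

Lemmas 1–3 show that an SVD gives the identity. Lemmas 4–6 prove the converse. The proofs of the theorems follow them.

For an integer $\ell\ge0$, define the convex Lipschitz function

$$S_\ell(x)=\max\{\langle u,x\rangle:\ \|u\|_\infty\le1,\ \|u\|_1\le\ell\}.$$

**Lemma 1.** *Let $x=\sum_{i\le j}\sigma_ia_i$ be an SVD. Put $\sigma_i=0$ for $i>j$ and $e_\ell=\sum_{i\le\min(\ell,j)}a_i$.*

1. *For every $u$, the numbers $u_i=\langle u,a_i\rangle$ satisfy $|u_i|\le\|u\|_\infty$ and $\sum_i|u_i|\le\|u\|_1$.*
2. *We have $\|x\|_\infty=\sigma_1$, $\|x\|_1=\sum_i\sigma_i$ and $\nu(x)=j$.*
3. *We have $S_\ell(x)=\sigma_1+\dots+\sigma_\ell$, attained at $e_\ell$. If $\sigma_\ell>\sigma_{\ell+1}$, this is the only maximizer, so $S_\ell$ is differentiable at $x$ with gradient $e_\ell$.*

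*Proof.* Part 1 follows by writing $u$ as a combination of atoms and using 2-orthogonality. The same property gives $\|x\|_\infty=\sigma_1$.

Since $\|e_j\|_\infty\le1$ and $\langle e_j,x\rangle=\sum_i\sigma_i$, we obtain $\|x\|_1=\sum_i\sigma_i$ and $\nu(x)\le j$. Any $u$ admissible for $\nu(x)$ has all $u_i=1$, so $\|u\|_1\ge j$.

For part 3, we have $\langle u,x\rangle=\sum_i\sigma_iu_i\le\sigma_1+\dots+\sigma_\ell$ by part 1, with equality at $e_\ell$. If $\sigma_\ell>\sigma_{\ell+1}$, equality forces $u_1=\dots=u_\ell=1$. Since $\|u\|^2\le\ell$, it follows that $u=e_\ell$. A support function with a unique maximizer is differentiable. □

Consequently, when $\mathcal D$ has an SVD, the functions $\sigma_i=S_i-S_{i-1}$ are well defined and Lipschitz. Also, $a_1$ is always a nearest atom, and it is the only one when $\sigma_1>\sigma_2$.

The next lemma adapts Lewis's formula for derivatives of spectral functions [14].

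**Lemma 2.** *Suppose that $\mathcal D$ has an SVD, and let $y=\sum_{i\le k}\sigma_ia_i$ be an SVD with $k\geq1$. The function $f_k=\sum_{i\le k}\log\sigma_i$ is differentiable at $y$, with gradient*

$$y^\dagger=\sum_{i\le k}\sigma_i^{-1}a_i.$$

*If $y^\dagger$ lies in the span of a 2-orthogonal family, then so does $y$.*

*Proof.* Put $r_i=1/\sigma_i(y)$ for $i\le k$, and $r_{k+1}=0$. The Lipschitz property and summation by parts give

$$f_k(y+h)-f_k(y)=\sum_{\ell\le k}(r_\ell-r_{\ell+1})\big(S_\ell(y+h)-S_\ell(y)\big)+O(\|h\|^2).$$

A coefficient is nonzero only when $\sigma_\ell(y)>\sigma_{\ell+1}(y)$. By Lemma 1, the gradient exists and equals $\sum_\ell(r_\ell-r_{\ell+1})e_\ell=y^\dagger$.

In particular, $y^\dagger$ does not depend on the chosen SVD, and $(y^\dagger)^\dagger=y$. An expansion of $y^\dagger$ in a 2-orthogonal family becomes an SVD after removing zero terms, changing signs and reordering. Computing $(y^\dagger)^\dagger$ from it proves the last claim. □

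The following argument is in the spirit of the commutation principle of [15].

**Lemma 3.** *If $\mathcal D$ has an SVD, then $\nu(x+tc)\le\nu(x)+1$ for all $x\in V$, $t>0$ and $c\in\mathcal D$.*

*Proof.* Fix $x$ and $t$, and let $k=\max_{c\in\mathcal D}\nu(x+tc)\ge1$. The continuous function $c\mapsto\prod_{i\le k}\sigma_i(x+tc)$ has a positive maximum at some atom $a$. Put $y=x+ta$, so that $\nu(y)=k$. By Lemma 2,

$$\langle y^\dagger,c-a\rangle\le o(\|c-a\|)\qquad\text{as }c\to a\text{ in }\mathcal D .$$

Near $a$ we have $\sigma_1>\sigma_2$, so nearest atoms are unique. By Fact B(2), $a$ is the unique nearest atom of $a+\varepsilon y^\dagger$ for some $\varepsilon>0$. An SVD of that vector therefore starts with $a$.

Thus $y^\dagger$ lies in the span of a 2-orthogonal family containing $a$. By Lemma 2 so does $y$, and hence so does $x=y-ta$. In this family the coefficients of $x$ and $y$ differ in only one position. Lemma 1 gives $k\le\nu(x)+1$. □

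We turn to the converse. The next lemma is the central step: it shows that two atoms on a common face lie on a Euclidean ball with a prescribed radius.

**Lemma 4.** *Let $\mathcal D$ be analytic and satisfy (d). Let $\|u_0\|_\infty\le1$, and let $a\ne b$ belong to $Z(u_0)$. Then $Z(u_0)$ contains an atom $b'\perp a$ with $\|a+b'\|_\infty\le1$.*

*Proof.* Suppose that $c\ne c'$ belong to $Z(v)$, where $\|v\|_\infty\le1$. Then $\|c+c'\|_1=2>\|c+c'\|$, so $c+c'$ is not a multiple of an atom. By (d), $\nu(c+c')=2$. This has two consequences:

- If $\|v\|_\infty\le1$ and $\|v\|_1<2$, then $Z(v)$ has at most one element.
- There is a vector $u$ with $\|u\|_\infty\le1$, $\|u\|_1=2$ and $a,b\in Z(u)$.

Fix such a $u$ and put

$$Z=Z(u),\qquad F=\operatorname{conv}Z,\qquad P=\{p:\ \|p\|_\infty\le\tfrac12,\ \langle u,p\rangle=1\}.$$

The set $P$ is nonempty because $\|u\|_1=2$. Every $h\in F$ has $\|h\|_1=1$, so

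$$\langle h,p\rangle\le\tfrac12\qquad(h\in F,\ p\in P).\tag{5}$$

*Step 1: every $x\in F$ can be written as*

$$x=\alpha c+(1-\alpha)p,\qquad \alpha\in[0,1],\quad c\in Z,\quad p\in P.\tag{6}$$

For $1<t<2$, duality of norms gives

$$\min_{y+z=x}\big(\|y\|_1+t\|z\|_\infty\big)=\max\{\langle v,x\rangle:\ \|v\|_\infty\le1,\ \|v\|_1\le t\}\le1.$$

Optimal $y$ and $v$ satisfy $\langle v,y\rangle=\|y\|_1$. Since $\|v\|_1<2$, the vector $y$ is a nonnegative multiple of one atom.

Letting $t\uparrow2$ along a subsequence, we obtain $x=\alpha c+z$, with $c\in\mathcal D$, $\alpha\ge0$ and $\alpha+2\|z\|_\infty\le1$. Then

$$1=\langle u,x\rangle=\alpha\langle u,c\rangle+\langle u,z\rangle\le\alpha+2\|z\|_\infty\le1 .$$

Equality holds throughout. Hence $c\in Z$ if $\alpha>0$, and $z/(1-\alpha)\in P$ if $\alpha<1$. If $\alpha=1$, then $z=0$. In the extreme cases, choose the unused point arbitrarily. This proves (6).

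*Step 2: $u/2$ lies in the relative interior of $F$.*

We have $\|u\|^2\le2$ and $\langle u,h\rangle=1$ on $F$. By Cauchy–Schwarz, $\|h\|^2>\frac12$ for every $h\in F\setminus\{u/2\}$. For such an $h$, the maximum of $\langle h,\cdot\rangle$ on $F$ exceeds $\frac12$. By (5), every maximizer has $\alpha=1$ in (6), and is therefore an atom.

The maximizers form a convex subset of the unit sphere, so there is exactly one. It depends continuously on $h$, and it equals $h$ when $h\in Z$. Also $u/2\notin Z$, since $\|u/2\|<1$. Thus $Z$ is a retract of $F\setminus\{u/2\}$.

If $u/2$ were not in the relative interior of $F$, then $F\setminus\{u/2\}$ would be star-shaped about any relative interior point. Its retract $Z$ would be contractible. But $Z$ is a hyperplane section of $\mathcal D$, hence a compact analytic set, and it contains $a\ne b$. This contradicts Fact A.

In particular $u/2\in F$, so $\|u\|^2=2$.

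*Step 3: the relative boundary of $F$ consists of atoms.*

Let $x$ be a relative boundary point, and suppose that $\alpha<1$ in (6). Then $p$ belongs to the affine hull of $F$. By (5), the function $\langle p,\cdot\rangle$ is at most $\frac12$ on $F$. It equals $\frac12$ at the relative interior point $u/2$, so it equals $\frac12$ on the whole affine hull.

Hence $\|p\|^2=\frac12$ and

$$\|p-u/2\|^2=\tfrac12-1+\tfrac12=0.$$

Now (6) puts $x$ in the relative interior of $F$, a contradiction.

*Step 4: conclusion.*

All atoms of $Z$ are at distance $1/\sqrt2$ from $u/2$. By Step 3, the ray from $a$ through $u/2$ leaves $F$ at the atom $b'=u-a$. We have $b'\perp a$ and $\|a+b'\|_\infty=\|u\|_\infty\le1$.

The midpoint $(a+b)/2$ is not an atom, so it lies in the relative interior of $F$. The function $\langle u_0,\cdot\rangle$ is at most $1$ on $F$ and equals $1$ at this midpoint. It therefore equals $1$ on $F$, and $b'\in Z(u_0)$. □

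For an atom $a$, define

$$Q_a=\{w\perp a:\ \|a+w\|_\infty\le1\},\qquad N_a=\operatorname{span}Q_a .$$

The set $Q_a$ is compact and convex, and contains $0$. Step 1 below is related to the use of topology to exclude corners of analytic sets; compare [16].

**Lemma 5.** *Let $\mathcal D$ be analytic and satisfy (d). Then $Q_a=\{w\in N_a:\|w\|_\infty\le1\}$ for every atom $a$. In particular, $\|w\pm a\|_\infty\le1$ whenever $w\in N_a$ and $\|w\|_\infty\le1$.*

*Proof.* By Lemma 4, a nonzero vector $x$ with two nearest atoms has two orthogonal nearest atoms, so $\|x\|^2\ge2\|x\|_\infty^2$. The nearest atom $\pi(x)$ is therefore unique, and continuous in $x$, on the open neighborhood

$$\Omega=\{x:\ \|x\|^2<2\|x\|_\infty^2\}$$

of $\mathcal D$.

*Step 1: $0$ lies in the relative interior of $Q_a$.*

Suppose not, and take $w$ in the relative interior of $Q_a$. Then $-sw\notin Q_a$ for every $s>0$.

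The convex cone $\Gamma=\{x:\langle x,a\rangle=\|x\|_\infty\}$ contains $a+w$, and its only atom is $a$. Put

$$h_s(c)=c+s(c-a-w).$$

Choose $s_0>0$ so that $h_s(\mathcal D)\subset\Omega$ for $0\le s\le s_0$.

An atom $c\ne a$ lies on the segment from $a+w$ to $h_s(c)$, so $h_s(c)\notin\Gamma$. For $s>0$, we also have $h_s(a)=a-sw\notin\Gamma$. Thus $\pi\circ h_s$ is a homotopy of self-maps of the pair $(\mathcal D,\mathcal D\setminus\{a\})$. It goes from the identity to a map whose image avoids $a$. The homology of this pair vanishes, contradicting Fact A.

*Step 2: $Q_a$ equals*

$$Q'=\{w\in N_a:\ \langle w,b\rangle\le1\ \text{ for all }b\in\mathcal D\cap N_a\}.$$

The inclusion $Q_a\subset Q'$ holds because $N_a\perp a$.

Let $w\in N_a\setminus Q_a$. By Step 1, $\tau=\max\{t:tw\in Q_a\}$ lies in $(0,1)$. The atom $a$ is the unique nearest atom of $a+tw$ for $0\le t<\tau$, and is not a nearest atom for $t>\tau$.

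By Fact B(1) and Lemma 4, $u=a+\tau w$ is a limit of vectors having two orthogonal nearest atoms. By compactness, $Z(u)$ contains two orthogonal atoms, and hence an atom other than $a$. Lemma 4 now gives $b\in Z(u)\cap Q_a$. This atom lies in $N_a$ and satisfies $\langle w,b\rangle=1/\tau>1$. So $w\notin Q'$.

*Step 3: conclusion.*

The set $Q'$ is symmetric and contains $\{w\in N_a:\|w\|_\infty\le1\}$. Conversely, if $w\in Q_a$, then $-w\in Q_a$, and

$$2\|w\|_\infty\le\|a+w\|_\infty+\|a-w\|_\infty\le2 .\qquad\square$$

**Lemma 6.** *Let $\mathcal D$ be analytic and satisfy (d). Then every run of Algorithm 1 terminates and returns an SVD.*

*Proof.* We first show that every nearest atom $b$ of a nonzero $w\in N_a$ belongs to $N_a$.

Normalize so that $\|w\|_\infty=1$. Lemma 5 gives $\|w\pm a\|_\infty\le1$. Since $\langle w,b\rangle=1$, it follows that $a\perp b$ and that both vectors $w\pm a-b$ belong to $Q_b$. Taking their difference gives $a\in N_b$. Lemma 5, applied at $b$, yields $\|a+b\|_\infty\le1$. Hence $b\in Q_a$.

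In Algorithm 1, the vector $z_{i+1}/\sigma_i$ belongs to $Q_{a_i}$. Thus $z_{i+1}\in N_{a_i}$ and $\|z_{i+1}\|_\infty\le\sigma_i$. By induction and the previous paragraph, $z_i$ and $a_i$ belong to $N_{a_l}$ for every $l<i$. The atoms are orthonormal, so the algorithm stops after some $j\le\dim V$ steps.

Finally, $\sum_{l>i}\pm a_l$ belongs to $N_{a_i}$. Lemma 5 and downward induction on $i$ give $\|\sum_{l\ge i}\pm a_l\|_\infty\le1$ for all signs. The family is 2-orthogonal. □

We can now prove the theorems.

*Proof of Theorem 1.* Assume (a). Lemma 1 gives $\|x\|_0\le\nu(x)$. Applying Lemma 3 once for each atom of a sparsest representation gives the reverse inequality. This proves (b).

The implication (a) ⇒ (c) is part of Theorem 2, whose proof below uses only (a) and (b). The implication (b) ⇒ (d) is immediate. For analytic dictionaries, (d) ⇒ (a) is Lemma 6.

It remains to prove (c) ⇒ (d). Take $A=\mathrm{Id}$, $d=a+b$ and $\rho=3$. The sets $\{0\}$ and $\{\|\cdot\|_0\le1\}$ are closed, and $\|d\|_0\le2$. Hence $\inf J=\lambda\|d\|_0$ for all small $\lambda$.

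Let $(x_\lambda,u_\lambda)$ minimize $G_\rho$. Comparison with $x=d$ gives $G_\rho(x_\lambda,u_\lambda)\le\lambda\nu(d)$. As $\lambda\downarrow0$, it follows that $x_\lambda\to d$ and $\|x_\lambda\|_1-\langle x_\lambda,u_\lambda\rangle\to0$. Every cluster point of $u_\lambda$ is therefore admissible for $\nu(d)$, and $\liminf\|u_\lambda\|_1\ge\nu(d)$.

Thus $\lambda^{-1}\inf G_\rho\to\nu(d)$, and (c) gives $\nu(d)=\|d\|_0$. □

*Proof of Theorem 2.* Let $(x,u)$ be a local minimizer, and let $x=\sum_{i\le j}\sigma_ia_i$ be an SVD. By (b), $j=\|x\|_0$.

By biconvexity, each variable is globally optimal when the other is fixed. As in [1, Lemma 4], comparison with $x=0$ gives $\|Ax-d\|\le\|d\|$. For small $|s|$ we have $\|x+sa_i\|_1=\|x\|_1+s$. Differentiating in $s$ gives

$$\langle u,a_i\rangle=1-\rho^{-1}\langle d-Ax,Aa_i\rangle>0\qquad(i\le j).\tag{7}$$

Let $\bar u$ be any minimizer of $G_\rho(x,\cdot)$. For small $\varepsilon>0$, the pair $(x,u+\varepsilon(\bar u-u))$ has the same value as $(x,u)$, so it is also a local minimizer. It too satisfies (7). Therefore

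$$\langle\bar u,a_i\rangle=\langle u,a_i\rangle>0\qquad(i\le j).\tag{8}$$

In the constrained form, Lemma 1 allows the choice $\bar u=e_k$. Then (8) forces $j\le k$.

In the penalized form, Lemma 1 gives, for $\|v\|_\infty\le1$,

$$\lambda\|v\|_1-\rho\langle x,v\rangle\ge\sum_i\min(0,\lambda-\rho\sigma_i).$$

Equality holds at $\bar u=\sum_{\rho\sigma_i>\lambda}a_i$. Then (8) forces $\rho\sigma_i>\lambda$ for every $i\le j$.

In both forms, $\bar u=e_j$ and $\langle u,a_i\rangle=1$ for all $i\le j$. Hence $\langle x,u\rangle=\|x\|_1$ and $G_\rho(x,u)=G_\rho(x,e_j)=J(x)$. This proves part 1.

For part 2, the choice $u=e_j$ shows that $\min_uG_\rho(x,u)\le J(x)$ for every $x$.

For the reverse inequality between infima, replace $A$ by $x\mapsto(Ax,\varepsilon x)$ and $d$ by $(d,0)$. For small $\varepsilon>0$, the condition on $\rho$ still holds and the new cost function has a minimizer. Applying part 1 to it gives

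$$\inf J\le G_\rho(x,u)+\tfrac12\varepsilon^2\|x\|^2\qquad\text{for all }(x,u).$$

Letting $\varepsilon\downarrow0$ proves that the infima are equal. The statement about minimizers follows from this equality and part 1. □

*Proof of Theorem 3.* The condition says that $\lceil\nu(x)\rceil=\|x\|_0$ for all $x$. Assume this. Call a subspace spanned by atoms a *flat*. Call the cone over a proper face of the polytope $\operatorname{conv}\mathcal D$ a *facial cone*, and include $\{0\}$ among these.

*Step 1: intersections of flats are flats.*

The set of $u$ admissible for $\nu(x)$ is constant as $x$ ranges over the relative interior of a facial cone $C$. So $\nu$, and hence $\|\cdot\|_0$, is constant there. The span of $C$ is a flat, and a generic point of $C$ lies in no flat of smaller dimension. This constant value of $\|\cdot\|_0$ is therefore $\dim C$.

Let $E$ be a flat. Consider the facial cones $C'$ whose relative interiors meet $E$ in a set with nonempty interior in $E$. They cover a dense subset of $E$, and hence all of $E$ because they are closed. Each satisfies $E\subset\operatorname{span}C'$ and, by the previous paragraph, $\dim C'\le\dim E$. Thus each is contained in $E$.

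It follows that the smallest facial cone containing a point of $E$ lies in $E$. If $x$ belongs to two flats, it is therefore a combination of atoms belonging to both.

*Step 2: the dictionary splits orthogonally.*

Call a two-dimensional flat *rich* if it contains at least three pairwise nonparallel atoms.

Two distinct rich planes cannot share an atom. Otherwise, two further atoms from each would give four points in general position in a real projective plane. Repeatedly intersecting the lines through pairs of such points produces infinitely many points (the Möbius net). By Step 1, all of them would be directions of atoms, contradicting finiteness.

Now let $a,b$ span a plane that is not rich. By Step 1, the cones generated by $a,b$ and by $a,-b$ are facial. Since $\nu(a\pm b)\le2$, inequality (4) gives $\langle a,b\rangle=0$.

Hence an atom outside a rich plane is orthogonal to that plane. An atom in no rich plane is orthogonal to every atom not parallel to it. So $V$ is an orthogonal sum of rich planes and lines, and each atom lies in one summand.

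*Step 3: counting.*

In such a sum, $\|\cdot\|_0$ and $\|\cdot\|_1$ add, while $\|\cdot\|_\infty$ is the maximum over the summands. Thus $\nu$ adds too.

On multiples of atoms, $\nu=\|\cdot\|_0$. Suppose that $x$ lies strictly between consecutive atoms $a,b$ of a plane, at angle $\theta$. Within that plane, the only admissible $u$ is $(a+b)/(1+\cos\theta)$. Therefore

$$\|x\|_0=2,\qquad\nu(x)=\frac{2}{1+\cos\theta}>1 .$$

The requirement $\nu(x)\le2$ is equivalent to $\theta\le90^\circ$.

A rich plane contains at least six atoms, so it has a gap $\theta\le60^\circ$, where $\nu\le4/3$. Two rich planes would give a vector with $\|x\|_0=4$ and $\nu(x)\le8/3$, which is impossible. This proves necessity.

Conversely, for either dictionary described in the theorem, the same formulas give $\|x\|_0-1<\nu(x)\le\|x\|_0$ for every $x$. □
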